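\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Sh}{\mathcal S}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Dr}{\mathcal D}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Off-Policy Evaluation in Diffusive Stochastic Control:\\ A Nearly Parametric Minimax Rate in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the value of a feedback policy can be estimated from $n$ logged episodes with $T$ decisions each, when the actions have a bounded effect on the drift of a diffusive system. This effect, the rewards and the policy may be arbitrary measurable functions of time and state. The behavior policy and the state dynamics averaged over it are known. For Gaussian dynamics on the $d$-dimensional torus, and $T$ at least a fixed power of $n$, the minimax mean squared error is of exact order
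\[
\frac1n\,\log^{\lfloor (d-1)/2\rfloor}\Big(e+\frac{\min(T,n)}{n^{2/d}}\Big).
\]
Thus the error is bounded uniformly in the decision frequency, and the dimension affects the rate only through a power of a logarithm. A simpler estimator attains $n^{-1+o(1)}$ on general state spaces. The dependence within episodes is essential: from the same number of independent transitions, the minimax error is of order $n^{-4/(d+2)}$ for $d\ge3$ and large $T$. The optimal estimator follows a single episode over short time lags and stitches different episodes together over long ones. We also prove that the curse of dimensionality returns when the averaged dynamics have an unknown bounded drift.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy when the available data were logged under another policy. In stochastic control, three difficulties come together. The state is continuous and may have many coordinates. Decisions are frequent, so an episode has many steps. Moreover, good feedback policies are often discontinuous, so the closed-loop coefficients have little regularity.

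Each standard approach is vulnerable to one of these difficulties. Importance sampling \cite{precup} needs no regularity, but its variance is exponential in the number of decisions. Regression and local averaging avoid products of importance weights, but their guarantees rest on regularity or on a good function class. Giegrich, Oomen and Reisinger \cite{gor} follow the second route. They assemble artificial trajectories from nearest neighbors in the log, and prove consistency for a fixed horizon under continuity assumptions. Much of their analysis shows that the dependence within an episode is asymptotically harmless. Their experiments suggest that the standard deviation, as distinct from the bias, decays at the Monte Carlo rate $n^{-1/2}$.

This raises two questions. Can the \emph{whole} error decay at the Monte Carlo rate in a stochastic control problem? And is an episode statistically different from a collection of its transitions? We answer both for drift control with known \emph{passive dynamics}, by which we mean the state dynamics averaged over the behavior policy. An example is a price that follows a random walk under randomized buying and selling, while the impact of each order is an unknown function of time and state. In this setting the Monte Carlo rate is attainable in every dimension, up to an exactly determined logarithmic factor, and without any continuity. Independent transitions do not permit this. Table~\ref{tab} summarizes the rates.

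\begin{table}[h]
\centering\small
\caption{Minimax mean squared error (MSE) for large $T$, without continuity assumptions.}\label{tab}
\begin{tabular}{|l|l||l|c|}\hline
Data & Passive dynamics & Minimax MSE & Theorem\\\hline
Episodes & known, Gaussian & $\asymp n^{-1}(\log n)^{\lfloor(d-1)/2\rfloor}$ & \ref{thm:main}\\
Episodes & known, general & $\le n^{-1+o(1)}$ & \ref{thm:general}\\
Independent transitions & known, Gaussian & $\asymp n^{-4/(d+2)}$ \ ($d\ge3$) & \ref{thm:iid}\\
Episodes & unknown bounded drift & $\gtrsim n^{-8/(d+2)}$ \ ($d\ge7$) & \ref{thm:unknown}\\\hline
\end{tabular}
\end{table}

\paragraph{Contributions}
\begin{enumerate}
\item We construct an estimator that combines importance weights within episodes with stitching across episodes (Section~\ref{sec:algo}). We prove that it is minimax optimal, jointly in $n$ and $T$, in every dimension (Theorem~\ref{thm:main}).
\item On arbitrary state spaces, we obtain a nearly parametric rate that is uniform in $T$, under two moment conditions (Theorem~\ref{thm:general}).
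\item We find the minimax rate for independent transitions (Theorem~\ref{thm:iid}). For $d\ge3$ and large $T$, accuracy $\varepsilon$ requires of order $\varepsilon^{-(d+2)/2}$ transitions per time step, but only $\varepsilon^{-2}\log^{\lfloor(d-1)/2\rfloor}(1/\varepsilon)$ episodes.
\item We show that knowledge of the passive dynamics cannot be dropped (Theorem~\ref{thm:unknown}).
\end{enumerate}

\paragraph{Related Work}
Stitching logged transitions goes back to model-free Monte Carlo \cite{fonteneau}. Our estimator is a weighted sum of rewards over chains of transitions, like the path regressions of \cite{gor}, but its weights are signed. The assumptions are not comparable with those of \cite{gor}: we use more knowledge of the logging process and no continuity. Marginalized and doubly robust estimators \cite{liu18,kallus} avoid exponential variance, but their $\sqrt n$ guarantees require convergence rates for estimated density ratios or value functions. For controlled diffusions, Mou \cite{mou} uses ellipticity to reduce off-policy learning to supervised learning over a function class. Yao et al.\ \cite{yao} give guarantees from independent one-step transitions, and Blanchet et al.\ \cite{blanchet} study online regret uniformly in the decision frequency. We know of no earlier nearly parametric OPE rate that holds for measurable coefficients in every dimension and uniformly in the frequency.

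Several ingredients have precedents. Expanding a value in the difference of two policies is used in \cite{tang,farias}. The factor $h$ below is a variant of the hindsight ratios of \cite{hca}, and is related to conditional importance sampling \cite{liu20}. For Gaussian dynamics it plays the role of the Malliavin weights in unbiased simulation \cite{bally,htt}, where the coefficients are known. The variance explosion of likelihood ratios at high frequency is discussed in \cite{munos}. The exponent in Theorem~\ref{thm:iid} and the random-sign constructions are of the kind familiar from higher-order functional estimation \cite{robins08,robins09}.

Finally, Jia et al.\ \cite{jia} show that trajectories give no worst-case advantage over transitions under value-function realizability, while Tkachuk et al.\ \cite{tkachuk} show that they do help policy learning under linear realizability. Our separation concerns exact rates in a model without a function class.

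\section{Description of Algorithm}\label{sec:algo}

\paragraph{Notation}
The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries Lebesgue measure, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$. The density of $N(0,(j/T)\Id)$ modulo $\mathbb Z^d$ is $g_j$, and $\Phi(x,x')=T^{-1/2}+\operatorname{dist}(x,x')$. The first coordinate of $x$ is $x^1$. For a random variable, $\|Y\|_\PP=(\E Y^2)^{1/2}$. Constants $c,C>0$ may change from line to line. They depend on the parameters in the assumptions, including $d$, but never on $n$ or $T$.

\paragraph{Setting}
States and actions take values in standard Borel spaces. An episode $(X_t,U_t,R_t)_{t=0}^T$ starts at $X_0\sim\nu_0$. Given the past, $U_t$ is drawn from the behavior policy $\pi_t(\cdot|X_t)$, and then $(R_t,X_{t+1})$ from a law depending only on $(t,X_t,U_t)$. Write $P_t(\cdot|x,v)$ for the transition kernel and $r_t(x,v)$ for the mean reward. Both are unknown and only measurable. For all states and actions, $|R_t|\le c_t$, where $\sum_tc_t\le1$. We think of the $T$ steps as subdividing one unit of time. The data are $n$ independent episodes.

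A measurable feedback policy $u$, possibly randomized, has closed-loop kernels $P_t^u$, mean rewards $r^u_t$ and value
\[
m(u)=\sum_{t=0}^T\nu_0P^u_0\cdots P^u_{t-1}r^u_t .
\]
We assume coverage in the following form. There are known weights $\rho_t$ with $|\rho_t|\le M$ such that
\begin{equation}\label{eq:cover}
\int\rho_t(x,v)P_t(\cdot|x,v)\,\pi_t(dv|x)=P^u_t(x,\cdot),\qquad
\int\rho_t(x,v)r_t(x,v)\,\pi_t(dv|x)=r^u_t(x).
\end{equation}
Bounded one-step importance ratios have this property. Section~\ref{sec:ex} gives weights for deterministic policies with continuous actions. The passive kernels are
\[
G_t(x,\cdot)=\int P_t(\cdot|x,v)\,\pi_t(dv|x),\qquad G_{k,l}=G_k\cdots G_{l-1}.
\]
Except in Theorem~\ref{thm:unknown}, they are known. The effect of the target policy, $\sigma_t(x,\cdot)=dP^u_t(x,\cdot)/dG_t(x,\cdot)-1$, is unknown. Along an episode we abbreviate $\rho_t=\rho_t(X_t,U_t)$ and $\sigma_t=\sigma_t(X_t,X_{t+1})$.

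\paragraph{Links and Chains}
Put $A_{k,l}=(P_k^u-G_k)G_{k+1,l}$. Writing $P_k^u=G_k+(P_k^u-G_k)$ and multiplying out gives
\begin{equation}\label{eq:expand}
P_0^u\cdots P^u_{t-1}=\sum_{p\ge0}\ \sum_{0\le k_1<\dots<k_p<t}G_{0,k_1}A_{k_1,k_2}\cdots A_{k_p,t},
\end{equation}
where the term with $p=0$ is $G_{0,t}$. We call $l-k$ the \emph{lag} of $A_{k,l}$. Within one episode, $A_{k,l}$ is represented by the \emph{link}
\begin{equation}\label{eq:link}
L_{k,l}=(\rho_k-1)h_{k,l},\qquad
h_{k,l}=\begin{cases}1,&l-k\le D,\\[2pt]
1-\dfrac{dG_{k,l}(X_k,\cdot)}{dG_{k+1,l}(X_{k+1},\cdot)}(X_l),&l-k>D.\end{cases}
\end{equation}
Here $D$ is the constant of Assumption~\ref{ass:general} below. For Gaussian dynamics it is supplied by Lemma~\ref{lem:gauss}. With $h\equiv1$, summing the products of links over all chains $k_1<\dots<k_p<t$ would give the importance weight $\rho_0\cdots\rho_{t-1}$. The factor $h$ keeps the relevant expectations unchanged, and it reduces the second moment of a link of lag $j$ to $O(1/j)$.

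\paragraph{Stitching for OPE}
Now let the passive dynamics be the Gaussian walk on $\mathbb T^d$. Then $A_{k,l}$ can also be estimated across episodes. For a batch of $N$ episodes carrying weights $W_k$, and a set $\I$ of lags greater than one, define
\begin{equation}\label{eq:stitch}
(\widehat\A_\I W)_l(y)=\frac1N\sum_{\text{episodes}}\ \sum_{k:\,l-k\in\I}W_k(\rho_k-1)\big[g_{l-k-1}(y-X_{k+1})-g_{l-k}(y-X_k)\big].
\end{equation}
Evaluating this function at the state of a new episode joins that episode to earlier transitions of the batch.

The two constructions have complementary ranges. Stitching over a lag $\tau T$ needs other episodes within distance $\sqrt\tau$, hence $\tau\gtrsim n^{-2/d}$. Shorter lags must be handled by links. A run of $p$ such links contributes about $n^{-p/d}$ to the value, which is negligible once $p\ge d/2$. Each link in a retained run costs one logarithm in the variance. This motivates the definitions
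\[
J=\lfloor(d-1)/2\rfloor,\qquad \Lambda=\log\big(e+\min(T,n)\,n^{-2/d}\big).
\]
Given $K\ge4$ and $\alpha>0$, put, for $i\ge0$,
\[
N_i=\lfloor n2^{-i-1}\rfloor,\qquad \varepsilon_i=2^i\sqrt{K\Lambda^J/n},\qquad q_i=\max(1,\varepsilon_i^{4/d}T).
\]
The short and long lags at level $i$ are $\Sh_i=\{j:\varepsilon_i^2T<j\le q_i\}$ and $\Lo_i=\{j:j>q_i\}$. The remaining lags, $\Dr_i$, are discarded. Let $J_i=J$ if $\varepsilon_i^{4/d}T\ge1$, and $J_i=\lceil1/\alpha\rceil$ otherwise. Let $i_*$ be the first $i$ with $\varepsilon_i\ge1$.

\begin{algorithm}[h]
\renewcommand{\thealgorithm}{STITCH}
\caption{Links within episodes, stitching across episodes}\label{alg}
\begin{algorithmic}[1]
\STATE If $i_*=0$, return $0$. Otherwise form disjoint batches of sizes $N_0,\dots,N_{i_*-1}$ and set $f^{(i_*-1)}\equiv1$.
\FOR{$i=i_*-1,\dots,0$}
\STATE In each episode of batch $i$, set $W^{[0]}_t=f^{(i)}_t(X_t)$.
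\STATE For $p=1,\dots,J_i$, set $W_t^{[p]}=\sum_{k:\,t-k\in\Sh_i}W_k^{[p-1]}L_{k,t}$. Put $W_t=\sum_{p=0}^{J_i}W_t^{[p]}$.
\STATE If $i\ge1$, set $f^{(i-1)}=1+\widehat\A_{\Lo_{i-1}}W$, computed from batch $i$.
\ENDFOR
\STATE Return the average of $\sum_tW_t\rho_tR_t$ over batch $0$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The algorithm involves no optimization. A direct implementation uses $O(n^2T^2)$ evaluations of the densities $g_j$.
\end{rem}

\section{Minimax Optimality of Stitching}\label{sec:theory}

We first state the model and the main result. We then describe the two parts of its proof, each of which yields a further theorem. The proofs are in Section~\ref{sec:proofs}.

\begin{ass}\label{ass:torus}\leavevmode
\begin{enumerate}
\item The state space is $\mathbb T^d$, $\nu_0$ is uniform, and $G_t(x,dx')=g_1(x'-x)\,dx'$.
\item $|\sigma_t(x,x')|\le B\,\Phi(x,x')$ for all $t,x,x'$.
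\end{enumerate}
\end{ass}

The second condition expresses a bounded change of drift: the one-step Girsanov density of a drift $b$ is approximately $1+b\cdot(x'-x)$. Over an episode, the target policy can change the state distribution by an amount of order one.

Fix $B>0$ and $M\ge2$. Let $\mathcal R_{n,T}=\inf_{\widehat m}\sup\E[(\widehat m-m(u))^2]$, where the supremum is over all problems satisfying \eqref{eq:cover} and Assumption~\ref{ass:torus}. Estimators may use $\pi$, $u$, $\rho$ and the parameters of the class.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $\alpha>0$. There are $c,C>0$, depending only on $d,B,M,\alpha$, such that for all $n\ge1$ and $T\ge n^\alpha$,
\[
c\,\frac{\Lambda^J}{n}\ \le\ \mathcal R_{n,T}\ \le\ C\,\frac{\Lambda^J}{n}.
\]
Algorithm~\ref{alg} attains the upper bound when $K$ is a sufficiently large constant. The lower bound holds for every $T$.
\end{thm}

In particular, the rate $1/n$ persists as $T\to\infty$ if and only if $d\le2$. In higher dimensions it holds up to $T\asymp n^{2/d}$, and beyond that the loss is logarithmic.

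\subsection{The Single-Episode Estimator}

The upper bound starts from a second-moment inequality for sums of links. This inequality uses no geometry, and on its own it gives a nearly parametric rate.

\begin{ass}\label{ass:general}
There are $B>0$ and $D\ge1$ such that, almost surely:
\begin{enumerate}
\item $\E[\sigma_t^4|X_t]\le B^4/T^2$;
\item for $l-k>D$, the derivative in \eqref{eq:link} exists and $\E[h_{k,l}^4|X_k]\le D^2/(l-k)^2$.
\end{enumerate}
\end{ass}

The second condition says that a single step has influence $O(j^{-1/2})$ on the state $j$ steps later. By Lemma~\ref{lem:gauss}, it holds for linear Gaussian dynamics on $\mathbb R^d$ with any initial law. The same lemma shows that Assumption~\ref{ass:torus} implies Assumption~\ref{ass:general}, with $B$ multiplied by a constant.

For a chain $S=(k_1<\dots<k_p<t)$ with successive lags $j_1,\dots,j_p$, let $L_S=L_{k_1,k_2}\cdots L_{k_p,t}$ and $\Pi(S)=\prod_i(j_i/T)$. Both equal one if $p=0$. Define
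\[
W_t(\theta)=\sum_{S\text{ ending at }t,\ \Pi(S)\ge\theta}L_S,\qquad
\widetilde m_n=\frac1n\sum_{\text{episodes}}\ \sum_{t=0}^TW_t(1/n)\,\rho_tR_t .
\]

\begin{thm}\label{thm:general}
Under \eqref{eq:cover} and Assumption~\ref{ass:general}, for every $\epsilon\in(0,1/2)$ there is $C=C(\epsilon,B,D,M)$ such that
\[
\E[(\widetilde m_n-m(u))^2]\le Cn^{-1+2\epsilon}\qquad\text{for all $n$ and $T$.}
\]
\end{thm}

Stitching improves the factor $n^{2\epsilon}$ to $\Lambda^J$ by limiting the number of consecutive links taken from one episode.

\subsection{Lower Bounds and Independent Transitions}

For the lower bound, we give the drift and the terminal reward random signs on small space-time cells. The value is hidden in a weak correlation among $J+1$ signs at a time, spread over about $\Lambda^J$ combinations of lags. The same construction, with correlations between pairs, applies to independent sampling.

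Let $\mathcal R^{\rm ind}_{n,T}$ be the minimax risk over the same class when the data consist of $n$ independent copies of $(X_t,U_t,R_t,X_{t+1})$ for each $t$, independently across $t$. At $t=T$ there is no next state.

\begin{thm}\label{thm:iid}
For $d\ge3$ and $T\ge n^{4/(d+2)}$, we have $cn^{-4/(d+2)}\le\mathcal R^{\rm ind}_{n,T}\le Cn^{-4/(d+2)}$.
\end{thm}

\begin{rem}
Each transition has the same law in the two experiments. Hence no argument that applies equally to independent transitions can prove Theorem~\ref{thm:main}.
\end{rem}

\subsection{Unknown Passive Dynamics}

Let $\mathcal R^{\rm unk}_{n,T}$ be the minimax risk from episodes when the kernel in Assumption~\ref{ass:torus}.1 is replaced by $G_t(x,dx')=(1+\varsigma_t(x,x'))g_1(x'-x)\,dx'$, with $\varsigma_t$ unknown and $|\varsigma_t|\le B\Phi$.

\begin{thm}\label{thm:unknown}
For $d\ge7$ and all $n$, we have $\liminf_{T\to\infty}\mathcal R^{\rm unk}_{n,T}\ge cn^{-8/(d+2)}$.
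\end{thm}

We do not claim that this exponent is sharp.

\section{Examples}\label{sec:ex}

\paragraph{Trading with Unknown Impact}
Let the action $v\in\{-1,1\}$ be logged uniformly at random, and let
\begin{equation}\label{eq:tanh}
P_t(dx'|x,v)=\big(1+v\tanh(b_t(x)\cdot(x'-x))\big)\,G_t(x,dx').
\end{equation}
Here $G_t$ is the Gaussian walk, $b$ is an unknown bounded measurable function, and on the torus $x'-x$ is the shortest representative. For any measurable rule $u_t(x)\in\{-1,1\}$, the weights $\rho_t=1+u_t(x)v$ satisfy \eqref{eq:cover}, and $|\sigma_t|\le|b_t(x)||x'-x|$. So Theorem~\ref{thm:main} applies on $\mathbb T^d$, and Theorem~\ref{thm:general} on $\mathbb R^d$. In contrast, an episode agrees with the target policy throughout with probability $2^{-T-1}$. On $\mathbb R^d$, the $\chi^2$-divergence of the Euler step $N(x+vb_t(x)/T,\Id/T)$ from \eqref{eq:tanh} equals $\cosh(|b_t(x)|^2/T)-1$. Thus \eqref{eq:tanh} is a discretization of $dX=U\,b(t,X)\,dt+dW$.

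\paragraph{Continuous Actions and Deterministic Feedback}
Take \eqref{eq:tanh} with $v$ logged uniformly on $[-1,1]$ and with mean rewards affine in $v$. A deterministic policy has no importance ratio here. Nevertheless, $\rho_t=1+3u_t(x)v$ satisfies \eqref{eq:cover}, and the same upper bounds apply.

\section{Proofs}\label{sec:proofs}

Let $\F_t$ be generated by an episode up to and including $X_t$. When the data are split into batches, $\F_0$ also contains all previously used batches. Two Gaussian calculations are deferred to the appendix.

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{lem}\label{lem:link}
Let Assumption~\ref{ass:general} hold, let $\phi$ be bounded, and let $V_k$ be $\F_k$-measurable and square integrable. Then
\begin{equation}\label{eq:mean}
\E[L_{k,l}\phi(X_l)|\F_k]=\E[\sigma_kh_{k,l}\phi(X_l)|X_k]=A_{k,l}\phi(X_k),
\end{equation}
and, with $v_k=\|V_k\|_\PP$,
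\begin{equation}\label{eq:second}
\Big\|\sum_{k<l}V_kL_{k,l}\Big\|_\PP\le C\Big(\sum_{j=1}^l\frac{v_{l-j}^2}{j}\Big)^{1/2}+C\sum_{j=1}^l\frac{v_{l-j}}{\sqrt{Tj}}.
\end{equation}
Under Assumption~\ref{ass:torus}, \eqref{eq:second} also holds with the left side computed conditionally on $X_l$ and with $v_k^2=\|\E[V_k^2|X_k]\|_\infty$.
\end{lem}

\begin{proof}
Given $\F_k$ and all states of the episode, the law of $U_k$ depends only on $(X_k,X_{k+1})$. By \eqref{eq:cover}, the conditional mean of $\rho_k-1$ is $\sigma_k$. This proves the first equality in \eqref{eq:mean}. If $l-k>D$, then
\[
\E[h_{k,l}\phi(X_l)|\F_{k+1}]=G_{k+1,l}\phi(X_{k+1})-G_{k,l}\phi(X_k).
\]
If $l-k\le D$, the last term is absent. Multiplying by $\sigma_k$, which is centered given $X_k$, gives the second equality.

The variables $\zeta_k=\rho_k-1-\sigma_k$ are martingale differences for the filtration enlarged by all states, with conditional variance at most $M^2$. Split the sum in \eqref{eq:second} as
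\[
\sum_kV_k\zeta_kh_{k,l}+\sum_kV_k\sigma_kh_{k,l}.
\]
The terms of the first sum are orthogonal given the states, and we apply the triangle inequality to the second. With $j=l-k$, Cauchy--Schwarz gives $\E[h_{k,l}^2|\F_k]\le D/j$ and $\E[\sigma_k^2h_{k,l}^2|\F_k]\le B^2D/(Tj)$. This proves \eqref{eq:second}.

Under Assumption~\ref{ass:torus}, let $Y$ be either $h_{k,l}$ or the majorant $B\Phi(X_k,X_{k+1})|h_{k,l}|$ of $|\sigma_kh_{k,l}|$. Then $Y$ is a function of the increments between times $k$ and $l$. These increments are independent of $\F_k$. They are also independent of $X_l$, because $X_k$ is uniform. Conditioning first on $X_k$ and the increments gives $\E[V_k^2Y^2|X_l]\le v_k^2\,\E Y^2$. Since $\E Y^2$ is at most $C/j$ and $C/(Tj)$, respectively, the same argument applies.
\end{proof}

We will repeatedly use that, for $0<\kappa\le1$ and $\lambda>0$,
\begin{equation}\label{eq:gamma}
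\sum_{j\ge1}\frac1T\Big(\frac jT\Big)^{\kappa-1}e^{-\lambda j/T}\le\int_0^\infty s^{\kappa-1}e^{-\lambda s}\,ds=\Gamma(\kappa)\lambda^{-\kappa}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:expand} and repeated use of \eqref{eq:mean}, $m(u)=\sum_t\sum_S\E[L_S\rho_tR_t]$. Moreover, \eqref{eq:mean} shows that $A_{k,k+j}$ has norm at most $C(Tj)^{-1/2}$ on bounded functions. On the omitted chains, $1\le(n\Pi(S))^{\epsilon-1/2}$. The lags of a chain add up to at most $T$. The bias is therefore at most
\[
n^{\epsilon-1/2}e^\lambda\sum_{p\ge0}\Big(\sum_{j\ge1}\frac{C}{\sqrt{Tj}}\Big(\frac jT\Big)^{\epsilon-1/2}e^{-\lambda j/T}\Big)^p .
\]
By \eqref{eq:gamma}, this is at most $2e^\lambda n^{\epsilon-1/2}$ for a large constant $\lambda$.

For the variance, sort the chains by their last link:
\[
W_t(\theta)=1_{\theta\le1}+\sum_{j=1}^tW_{t-j}(\theta T/j)\,L_{t-j,t}.
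\]
Let $w=\max_t\sup_{\theta>0}e^{-\lambda t/T}\theta^\epsilon\|W_t(\theta)\|_\PP$. It is finite, since there are finitely many chains and $W_t(\theta)=0$ for $\theta>1$. By \eqref{eq:second},
\[
w\le1+Cw\Big(\sum_{j\ge1}\frac{(j/T)^{2\epsilon}}{j}e^{-2\lambda j/T}\Big)^{1/2}+Cw\sum_{j\ge1}\frac{e^{-\lambda j/T}}{\sqrt{Tj}} .
\]
For large $\lambda$, \eqref{eq:gamma} gives $w\le1+w/2$. Hence $\|W_t(1/n)\|_\PP\le2e^\lambda n^\epsilon$. As $\sum_tc_t\le1$, the standard deviation of $\widetilde m_n$ is at most $2Me^\lambda n^{\epsilon-1/2}$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

A \emph{field} is a possibly random sequence $f=(f_t)_{t=0}^T$ of functions on $\mathbb T^d$. For a set of lags $\I$, put $(\A_\I f)_l=\sum_{k:\,l-k\in\I}A_{k,l}^*f_k$, where the adjoint is taken in $L^2(\mathbb T^d)$. We omit $\I$ when it contains all lags. By \eqref{eq:expand}, the state densities $\mu_t$ under the target policy satisfy $\mu=1+\A\mu$. We use a strong and a weak norm,
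\[
\|f\|_\star=\max_te^{-\lambda t/T}\operatorname*{ess\,sup}_x\|f_t(x)\|_\PP,\qquad
\|f\|_\circ=\max_te^{-\lambda t/T}\sup_{\|\phi\|_2\le1}\|\langle f_t,\phi\rangle\|_\PP,
\]
where $\phi$ is deterministic. Note that $\|f\|_\circ\le\|f\|_\star$. For weights on an episode, put $\|W\|_\star=\max_te^{-\lambda t/T}\|\E[W_t^2|X_t]\|_\infty^{1/2}$.

By \eqref{eq:mean} and Assumption~\ref{ass:torus}, the kernel of $A_{k,k+j}$ is dominated in absolute value by a convolution kernel of mass $B\,\E[\Phi(X_k,X_{k+1})|h_{k,k+j}|]\le C(Tj)^{-1/2}$. Apply Minkowski's inequality for the strong norm, and duality with Young's inequality for the weak norm. By \eqref{eq:gamma}, we can fix a constant $\lambda$ such that, in both norms,
\begin{equation}\label{eq:op}
\|\A_\I f\|\le\min\big(\tfrac18,\,C\sqrt{q/T}\big)\|f\|\qquad\text{whenever }\I\subset[1,q].
\end{equation}
In particular, $\|\mu\|_\star\le2$.

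\begin{lem}\label{lem:noise}
Let adapted weights $W$ be computed by the same rule in each of $N$ new episodes. Let $w_k(x)$ be the conditional mean of $W_k$ given $X_k=x$ and the previous batches. If $1\le q\le T$ and $\I\subset(q,\infty)$, then $Z=\widehat\A_\I W-\A_\I w$ satisfies
\[
\|Z\|_\circ\le CN^{-1/2}\|W\|_\star,\qquad \|Z\|_\star\le CN^{-1/2}(T/q)^{d/4}\|W\|_\star .
\]
The same holds for $N$ independent transitions per time step, with $W_k=f_k(X_k)$ and $f$ computed from previous batches.
\end{lem}

\begin{proof}
Let $\psi\in L^2$ and $t\le T$. For $k<t$, put $Y_k=G_{k+1,t}\psi(X_{k+1})-G_{k,t}\psi(X_k)$. These are martingale differences, and
\begin{equation}\label{eq:Y}
\sum_k\E Y_k^2\le\|\psi\|_2^2,\qquad \E Y_k^2=\|G_{k+1,t}\psi\|_2^2-\|G_{k,t}\psi\|_2^2\le\frac{\|\psi\|_2^2}{t-k}.
\end{equation}
The last inequality follows by Fourier expansion from $x^{j-1}(1-x)\le1/j$ on $[0,1]$.

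Consider $\Xi=\sum_kW_k(\rho_k-1)Y_k$, summed over any fixed set of indices $k<t$. We have $\E[W_k^2Y_k^2]\le C\|W\|_\star^2\E Y_k^2$. So the martingale part of $\Xi$ has norm at most $C\|W\|_\star\|\psi\|_2$. For the predictable part,
\[
|\E[(\rho_k-1)Y_k|\F_k]|=|\E[\sigma_kY_k|X_k]|\le CT^{-1/2}\E[Y_k^2|X_k]^{1/2}.
\]
By \eqref{eq:Y}, its norm is at most $C\|W\|_\star\|\psi\|_2\sum_{j\le T}(Tj)^{-1/2}$. Thus $\|\Xi\|_\PP\le C\|W\|_\star\|\psi\|_2$.

Given the previous batches, $\langle Z_l,\phi\rangle$ is a centered average of $N$ independent copies of $\Xi$, with $t=l$ and $\psi=\phi$. So is $Z_l(y)$, with $t=l-\lfloor q\rfloor$ and $\psi=g_{\lfloor q\rfloor}(y-\cdot)$; it vanishes if $l\le q$. Since $\|g_{\lfloor q\rfloor}\|_2^2=g_{2\lfloor q\rfloor}(0)\le C(T/q)^{d/2}$, both bounds follow. For independent transitions, the terms of $\Xi$ are conditionally independent, and the first inequality in \eqref{eq:Y} bounds the variance directly.
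\end{proof}

\begin{proof}[Proof of the upper bound]
If $i_*=0$, the error is at most $1\le\varepsilon_0$. Otherwise consider a level $i<i_*$, where $\varepsilon_i<1$ and $N_i\ge n2^{-i-2}$. Until $K$ is fixed, constants do not depend on $K$. Put $\Cl_i=\sum_{p=0}^{J_i}\A_{\Sh_i}^p$, which has norm at most $2$ by \eqref{eq:op}. By \eqref{eq:mean}, the conditional mean field $w$ of the weights at level $i$ is $\Cl_if^{(i)}$.

\emph{Truncation error.} Since $1+\A_{\Lo_i}\mu=(\Id-\A_{\Sh_i}-\A_{\Dr_i})\mu$,
\begin{equation}\label{eq:bias}
\|\mu-\Cl_i(1+\A_{\Lo_i}\mu)\|_\star=\|\A_{\Sh_i}^{J_i+1}\mu+\Cl_i\A_{\Dr_i}\mu\|_\star\le C(q_i/T)^{(J_i+1)/2}+C\varepsilon_i\le C\varepsilon_i .
\end{equation}
If $\varepsilon_i^{4/d}T\ge1$, the last step uses $J+1\ge d/2$. Otherwise it uses $T^{-J_i/2}\le n^{-1/2}\le\varepsilon_i$.

\emph{Size of the weights.} Suppose $\varepsilon_i^{4/d}T\ge1$. Then
\[
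\frac{q_i}{\max(1,\varepsilon_i^2T)}=\varepsilon_i^{4/d}\min(T,\varepsilon_i^{-2})\le(4^iK\Lambda^J)^{2/d}e^\Lambda ,
\]
so $\sum_{j\in\Sh_i}1/j\le C\Lambda(1+i)\log K$. Applying the conditional form of \eqref{eq:second} at most $J$ times gives
\[
\|W\|_\star^2\le C\big(\Lambda(1+i)\log K\big)^J\|f^{(i)}\|_\star^2 .
\]
In the other case $\Sh_i\subset\{1\}$, each application costs only a constant, and the same bound holds. As $(1+i)^J2^{-i}$ is bounded,
\begin{equation}\label{eq:W}
N_i^{-1/2}\|W\|_\star\le C\sqrt{(\log K)^J/K}\ \varepsilon_i\,\|f^{(i)}\|_\star .
\end{equation}

\emph{Stability.} For $i\ge1$, write $f^{(i-1)}=1+\A_{\Lo_{i-1}}\Cl_if^{(i)}+Z^{(i)}$. We have $(T/q_{i-1})^{d/4}\le1/\varepsilon_{i-1}=2/\varepsilon_i$. By Lemma~\ref{lem:noise} and \eqref{eq:W}, we can fix $K$ so large that $\|Z^{(i)}\|_\star\le\frac14\|f^{(i)}\|_\star$. Then $\|f^{(i-1)}\|_\star\le1+\frac12\|f^{(i)}\|_\star$. Hence $\|f^{(i)}\|_\star\le2$ at every level, and $\|Z^{(i)}\|_\circ\le C\varepsilon_i$.

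\emph{Weak error.} Let $E_i=\|\Cl_if^{(i)}-\mu\|_\circ$. We have
\[
\Cl_{i-1}f^{(i-1)}-\mu=\Cl_{i-1}\big[\A_{\Lo_{i-1}}(\Cl_if^{(i)}-\mu)+Z^{(i)}\big]+\big[\Cl_{i-1}(1+\A_{\Lo_{i-1}}\mu)-\mu\big].
\]
With \eqref{eq:op} and \eqref{eq:bias}, this gives $E_{i-1}\le\frac14E_i+C\varepsilon_i$. Also $E_{i_*-1}\le6\le12\varepsilon_{i_*-1}$. Since $\varepsilon_i=2^i\varepsilon_0$, it follows that $E_0\le C\varepsilon_0$.

Given the previous batches, the output has mean $\sum_t\langle(\Cl_0f^{(0)})_t,r_t^u\rangle$. This differs from $m(u)=\sum_t\langle\mu_t,r_t^u\rangle$ by at most $e^\lambda E_0$ in $\|\cdot\|_\PP$. The fluctuation around this mean has norm at most $Me^\lambda N_0^{-1/2}\|W\|_\star\le C\varepsilon_0$. The MSE is therefore at most $C\varepsilon_0^2=CK\Lambda^J/n$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

We use the method of two fuzzy hypotheses \cite{tsybakov} in the following form.

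\begin{lem}\label{lem:test}
Suppose that under two priors the means of $m(u)$ differ by $\varrho$, both variances are at most $\varrho^2/256$, and the two laws of the data have total variation distance at most $1/4$. Then the minimax MSE is at least $\varrho^2/64$.
\end{lem}

\begin{proof}
The test that selects the prior mean closer to $\widehat m$ has error probabilities summing to at least $3/4$. Under each prior, $m(u)$ is within $\varrho/4$ of its mean with probability at least $15/16$. So under one of the priors, $|\widehat m-m(u)|\ge\varrho/4$ with probability at least $5/16$.
\end{proof}

In all lower bounds, the actions $\pm1$ are logged uniformly, $u\equiv1$ and $\rho_t=1+v$. The only nonzero reward is $R_T\in\{-1,1\}$. Constant mean rewards $\pm c/\sqrt n$ show that each of our minimax risks is at least $c/n$. We may therefore assume that $n$ is large. Put $\beta=\min(B,1)/3$ and, for a standard normal vector $\xi$,
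\[
s(z)=\E\big[\sgn\xi^1\,\big|\,\xi/\sqrt T=z\bmod\mathbb Z^d\big],\qquad a_j=\beta T^{-1/2}(sg_1)*g_{j-1},
\]
where $g_0$ is the unit point mass.

\begin{prop}\label{prop:prior}
Let $p\ge1$. There are constants $c,C,Q_0$, depending on $p,d,B$, with the following property. Let $Q\ge Q_0$ and $1/\ell$ be integers, and suppose
\[
Q\le\ell\sqrt T,\qquad \ell Q^p\le c,\qquad 0<\eta\le\ell^pQ^{-(d+3)(p+1)}.
\]
Then there are two priors on problems satisfying Assumption~\ref{ass:torus}, with data laws $\PP_0,\PP_1$, such that:
\begin{enumerate}
\item $\E_0m(u)=0$ and $\E_1m(u)\ge c\eta\log^pQ$;
\item under both priors, $\operatorname{Var}m(u)\le C\ell^d$;
\item for episodes, $\mathrm{KL}(\PP_1\|\PP_0)\le C\eta^2n\log^pQ$ if $n\ell^d\le1$;
\item for independent transitions, $\mathrm{KL}(\PP_1\|\PP_0)\le C\eta^2n^{p+1}\ell^{dp}\log^pQ$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Construction.} Partition $\mathbb T^d$ into \emph{cubes} of side $\ell$, and these into \emph{boxes} of side $\delta=\ell/Q$. Let $b=\lceil\delta^2T\rceil\le2\delta^2T$ and $\bar e=\lfloor Q^2/(256p^3)\rfloor$. Slab $0$ is the time $T$. For $1\le a\le p\bar e$, slab $a$ consists of the times with $(a-1)b<T-t\le ab$. The slabs span $p\bar eb\le\ell^2T/(128p^2)$ steps. A \emph{cell} is the product of a slab and a box. Given a sign $\omega_z$ for each cell $z$, let $\omega(t,x)$ equal $\omega_z$ on $z$ and zero outside the slabs. Define
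\[
P_t(dx'|x,v)=\big(1+v\beta T^{-1/2}\omega(t,x)s(x'-x)\big)g_1(x'-x)\,dx',\qquad R_T=\omega(T,X_T).
\]
Assumption~\ref{ass:torus} holds.

Call a tuple of cells $\mathbf z=(z_0,\dots,z_p)$ \emph{admissible} if:
\begin{itemize}
\item $z_0$ is in slab $0$, and the slab index increases by some $e_q\in\{2,\dots,\bar e\}$ from $z_{q-1}$ to $z_q$;
\item all its boxes lie in one cube, and their first coordinates strictly decrease along the tuple.
\end{itemize}
Put $\kappa(\mathbf z)=\prod_{q=1}^p(e_q\delta^2)^{-1/2}\le\delta^{-p}$. For each cube $\Theta$, let
\[
F_\Theta(\omega)=\sum_{\mathbf z\text{ admissible in }\Theta}\kappa(\mathbf z)\,\omega_{z_0}\cdots\omega_{z_p}.
\]
There are at most $Q^{d+2}$ cells over a cube, so the bound on $\eta$ gives $\eta|F_\Theta|\le1$. Under prior $0$ the signs are independent and uniform. Prior $1$ has density $\prod_\Theta(1+\eta F_\Theta)$ with respect to prior $0$.

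\emph{The value.} By \eqref{eq:expand}, $m(u)=\sum_{k\ge0}m_k$, where, with $t_0=T$ and $j_q=t_{q-1}-t_q$,
\[
m_k=\sum_{t_k<\dots<t_1<T}\int\prod_{q=0}^k\omega(t_q,x_q)\prod_{q=1}^ka_{j_q}(x_{q-1}-x_q)\,dx_0\cdots dx_k .
\]
Only times in the slabs contribute. By Lemma~\ref{lem:kernel}, the total absolute mass of the kernels in $m_k$ is at most $(C\ell)^k$. Changing the signs over one cube thus changes $m(u)$ by at most $\sum_k2(k+1)\ell^d(C\ell)^k\le C\ell^d$. The $\ell^{-d}$ cubes are independent under both priors, so the Efron--Stein inequality gives item 2.

Every monomial in $m_k$ contains exactly one sign from slab $0$, so $\E_0m_k=0$. Under prior $1$, after squares are removed, the mean of a monomial factorizes over cubes. A cube contributes $1$ if it contains none of the remaining signs, $\eta\kappa(\mathbf z)$ if they form an admissible tuple $\mathbf z$, and $0$ otherwise. Consequently $\E_1m_k=0$ for $k<p$, and
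\begin{equation}\label{eq:higher}
\sum_{k>p}|\E_1m_k|\le C\eta\delta^{-p}\ell^{p+1}=C\eta\,\ell Q^p .
\end{equation}

In $\E_1m_p$, the product of signs is replaced by $\eta\kappa$ on admissible tuples and by zero elsewhere. On an admissible tuple, all factors $a_{j_q}$ are nonnegative by Lemma~\ref{lem:kernel}. We may therefore restrict the integral to a smaller region. Fix $e_1,\dots,e_p$ and one of the $b^p$ corresponding choices of times. Then $b<j_q\le2e_qb$. Restrict $x_0$ to points farther than $\ell/4$ from the boundary of their cube, and restrict $x_{q-1}-x_q$ to
\[
\Gamma_{j_q},\qquad\text{where}\quad\Gamma_j=\sqrt{j/T}\,\big([1,2]\times[-2,2]^{d-1}\big).
\]
As $\delta<\sqrt{j_q/T}\le\ell/(8p)$, the resulting tuples are admissible. By Lemma~\ref{lem:kernel},
\[
\E_1m_p\ge c\eta\sum_{e_1,\dots,e_p=2}^{\bar e}\ \prod_{q=1}^p\frac{b}{\sqrt{e_q\delta^2}\sqrt{Te_qb}}\ge c\eta\Big(\sum_{e=2}^{\bar e}\frac1e\Big)^p\ge c\eta\log^pQ .
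\]
Together with \eqref{eq:higher}, this proves item 1.

\emph{The divergence.} The law of the observed states does not depend on $\omega$, so we condition on them. The actions and terminal rewards are then independent signs given $\omega$. Let $n_z$ be the number of observations with $(t,X_t)\in z$. If $z$ is not in slab $0$, each of them yields an action with mean $\omega_z\beta T^{-1/2}s(X_{t+1}-X_t)$.

Under prior $0$, the posterior is a product measure. Its means $\widehat\omega_z$ are independent and centered given the states. Let $v_z$ be the conditional variance of $\widehat\omega_z$. By Pinsker's inequality, $v_z$ is at most twice the mutual information between $\omega_z$ and its observations. This information is subadditive over conditionally independent observations, and a sign with mean $\omega_z\theta$ contributes at most $\theta^2$. Hence $v_z\le2n_z/T$ outside slab $0$. In slab $0$, trivially $v_z\le n_z$.

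By multilinearity, $d\PP_1/d\PP_0=\prod_\Theta(1+\eta F_\Theta(\widehat\omega))$. Distinct monomials in $\widehat\omega$ are orthogonal. So the conditional second moment of this likelihood ratio is
\[
\prod_\Theta\Big(1+\eta^2\sum_{\mathbf z\text{ in }\Theta}\kappa(\mathbf z)^2\prod_{q=0}^pv_{z_q}\Big).
\]
Using $\mathrm{KL}\le\log(1+\chi^2)$ conditionally, and then averaging over the states, we get
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_1\|\PP_0)\le C\eta^2T^{-p}\sum_{\mathbf z}\kappa(\mathbf z)^2\,\E\prod_{q=0}^pn_{z_q}.
\end{equation}
Fix $e_1,\dots,e_p$. Then $\sum_{\mathbf z}\prod_qn_{z_q}$ is at most the number of choices of times $t_q$ in the given slabs and of samples $i_0,\dots,i_p$ for which all states $X_{i_q,t_q}$ lie in one cube. There are $b^p$ choices of times. For episodes, there are at most $Cn^k$ index tuples involving exactly $k$ distinct episodes, and each qualifies with probability at most $\ell^{d(k-1)}$. The expected count is thus at most $Cnb^p$ if $n\ell^d\le1$. For independent transitions it is $n^{p+1}\ell^{dp}b^p$. Substituting in \eqref{eq:kl} and using $b\le2\delta^2T$ proves items 3 and 4.
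\end{proof}

\begin{proof}[Proof of the lower bound]
The bound $c/n$ suffices if $J=0$ or $\Lambda$ is bounded. So let $J\ge1$ and let $\Lambda$ be large, which forces $n$ to be large. Choose
\[
p=J,\quad \ell=1/\lceil n^{1/d}\rceil,\quad Q=\big\lfloor\min\big(\ell\sqrt T,\ n^{1/(2d(d+3)(J+1))}\big)\big\rfloor,\quad \eta=c_1(n\log^JQ)^{-1/2}.
\]
Then $\log Q\ge c\Lambda$ and $\ell Q^J\le n^{-1/(2d)}$. Since $J\le(d-1)/2$, also $\ell^JQ^{-(d+3)(J+1)}\ge2^{-J}n^{-1/2}$. For a small constant $c_1$, Proposition~\ref{prop:prior} applies and gives $\mathrm{KL}\le1/8$, hence total variation at most $1/4$. The means differ by at least $c\sqrt{\Lambda^J/n}$, while the variances are at most $C/n$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{proof}
We may assume that $n$ is large. Put $\varepsilon=n^{-2/(d+2)}$, so that $\varepsilon^2T\ge1$ and $\varepsilon\ge n^{-1/2}$.

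\emph{Lower bound.} Apply Proposition~\ref{prop:prior} with $p=1$, $Q=Q_0$, $1/\ell=\lfloor1/(Q_0\varepsilon)\rfloor$ and $\eta=c_1\ell$. The divergence is at most $Cc_1^2n^2\ell^{d+2}$, which is below $1/8$ for small $c_1$. The means differ by at least $c\varepsilon$, and the variances are $O(\varepsilon^d)=o(\varepsilon^2)$. Lemma~\ref{lem:test} applies.

\emph{Upper bound.} Let $\Sh=(\varepsilon^2T,\varepsilon T]$ and $\Lo=(\varepsilon T,\infty)$, and put $\mathcal H=(\Id-\A_\Lo)^{-1}$. By \eqref{eq:op}, $\mu=\mathcal H(1+\A_\Sh\mu)+O(\varepsilon)$, and $\A_\Sh$ has norm $O(\sqrt\varepsilon)$. Substituting this identity into itself gives
\begin{equation}\label{eq:once}
\|\mu-\mathcal H(1+\A_\Sh\mathcal H1)\|_\star\le C\varepsilon .
\end{equation}

Write $\widehat\A_\I f$ for \eqref{eq:stitch} with $W_k=f_k(X_k)$. Given a field $F$, we estimate $\mathcal HF$ from a fresh quarter of the data as follows. Start from $f^{(\lceil\log n\rceil)}=F$, and set $f^{(i-1)}=F+\widehat\A_\Lo f^{(i)}$ using $\lfloor n/(8i^2)\rfloor$ new transitions per time step. Put $\widehat{\mathcal H}F=f^{(0)}$. Since $\varepsilon^{-d/4}=o(\sqrt n/\log n)$, Lemma~\ref{lem:noise} and \eqref{eq:op} give inductively $\|f^{(i)}\|_\star\le2\|F\|_\star$. They then give
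\[
\|\widehat{\mathcal H}F-\mathcal HF\|_\circ\le C\|F\|_\star\Big(8^{-\log n}+\sum_{i\ge1}\frac{8^{-i}i}{\sqrt n}\Big)\le\frac{C\|F\|_\star}{\sqrt n}.
\]
Use three quarters of the data, in turn, to form $f=\widehat{\mathcal H}1$, $F=1+\widehat\A_\Sh f$ and $\widehat\mu=\widehat{\mathcal H}F$. By Lemma~\ref{lem:noise},
\[
\|F-1-\A_\Sh\mathcal H1\|_\circ\le Cn^{-1/2},\qquad \|F\|_\star\le C(1+\varepsilon^{-d/2}n^{-1/2})\le C\varepsilon\sqrt n .
\]
With \eqref{eq:once}, this yields $\|\widehat\mu-\mu\|_\circ\le C\varepsilon$ and $\|\widehat\mu\|_\star\le C\varepsilon\sqrt n$. The average of $\sum_t\widehat\mu_t(X_t)\rho_tR_t$ over the last quarter therefore has MSE at most $C\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

\begin{proof}
\emph{Construction.} Let $n$ be large and $\ell=1/\lceil n^{2/(d+2)}\rceil$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ and put $\psi=\Delta^2\varphi$ and $\chi=\partial_1\Delta\varphi$. Both have integral zero, and $\chi\ne0$. We scale $\varphi$ by a small constant, so that in particular $|\psi|,|\chi|\le1/4$. Give the cubes of side $\ell$ independent uniform signs $\omega$. For a function $F$ on the unit cube, let $F^\omega$ consist of a rescaled copy of $F$ in each cube, multiplied by the sign of that cube. Put $H_\theta=1+\ell e^{\theta\Delta/2}\psi^\omega$ for $\theta\in[0,1]$, and define
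\[
P_t(dx'|x,v)=\Big(\frac{H_{1-(t+1)/T}(x')}{H_{1-t/T}(x)}+\frac{v\beta}{\sqrt T}s(x'-x)\Big)g_1(x'-x)\,dx',\qquad r_T=\pm\frac{\chi^\omega}{H_0}.
\]
The sign $\pm$ distinguishes the two priors. Since $1/2\le H_\theta\le3/2$ and $|\nabla H_\theta|\le\|\nabla\psi\|_\infty$, these are transition kernels with $|\sigma_t|\le3\beta T^{-1/2}$. If $\varphi$ is small enough, also $|\varsigma_t|\le B\Phi$.

\emph{The value.} Fix $\ell$ and $\omega$, and let $T\to\infty$. Put $\beta_0=\beta\sqrt{2/\pi}$, and let $\mathbf e$ be the first unit vector. Under the target policy, uniformly in time and state, the increments have mean $(\nabla\log H_{1-t/T}+\beta_0\mathbf e)/T+o(1/T)$, covariance $\Id/T+o(1/T)$ and third absolute moment $o(1/T)$. These conditions imply weak convergence to the diffusion with this smooth drift and unit volatility \cite[Section 11.2]{sv}. Write its density at time $\tau$ as $H_{1-\tau}w_\tau$. The forward equation becomes
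\[
\partial_\tau w=\tfrac12\Delta w-\beta_0\partial_1w-\beta_0(\partial_1\log H_{1-\tau})w,\qquad w_0=1/H_1 .
\]
If $Y$ is a Brownian motion with drift $-\beta_0\mathbf e$ started at $y$, the Feynman--Kac formula gives
\[
w_1(y)=\E\Big[H_1(Y_1)^{-1}\exp\Big(-\beta_0\int_0^1\partial_1\log H_\theta(Y_\theta)\,d\theta\Big)\Big].
\]
Since $\psi^\omega=\ell^4\Delta^2\varphi^\omega$, we have
\[
\|\nabla^ke^{\theta\Delta/2}\psi^\omega\|_\infty\le C\ell^{-k}\min\big(1,(\ell^2/\theta)^{2+k/2}\big),\qquad k=0,1,2.
\]
Hence $H_1=1+O(\ell^5)$, $\int_0^1\|\nabla H_\theta\|_\infty d\theta=O(\ell^2)$ and $\int_0^1\theta\|\nabla^2H_\theta\|_\infty d\theta=O(\ell^3)$. We expand the exponential, replace $\partial_1\log H_\theta$ by $\partial_1H_\theta$, and remove the drift of $Y$. Each step costs $O(\ell^3)$, uniformly in $y$ and $\omega$. Therefore
\[
w_1=1-\beta_0\ell\int_0^1\partial_1e^{\theta\Delta}\psi^\omega\,d\theta+O(\ell^3)=1+\beta_0\ell^2\chi^\omega+O(\ell^3),
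\]
where we used $\int_0^1e^{\theta\Delta}\psi^\omega d\theta=\ell^4(e^\Delta-\Id)\Delta\varphi^\omega$. The limiting value is
\begin{equation}\label{eq:val}
\pm\langle w_1,\chi^\omega\rangle=\pm\beta_0\|\chi\|_2^2\,\ell^2+O(\ell^3).
\end{equation}

\emph{The data.} Modify the experiment in two ways. Draw $X_0$ from the density $H_1$. Given the states, draw the actions with mean $\beta T^{-1/2}s$ instead of $\beta T^{-1/2}s/(1+\varsigma_t)$. Independence of the signs gives $\E\|H_1-1\|_2^2\le C\ell^{d+2}$, and $\E\varsigma_t^2\le C/T$. So the modification has average Kullback--Leibler cost at most $Cn(\ell^{d+2}+1/T)\le C(1/n+n/T)$, which is negligible.

In the modified experiment, the state path has density $H_0(X_T)$ with respect to the stationary Gaussian walk. Thus the pairs $(X_T,R_T)$ are sufficient. Their density with respect to the uniform law is $1+\ell\psi^\omega(x)\pm r\chi^\omega(x)$. Every cube has probability $\ell^d$, so we may condition on the cubes that contain the observations. A cube with $N$ observations contributes the mixture density
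\[
Z_\pm=\frac12\sum_{\epsilon=\pm1}\prod_{i=1}^N\big(1+\epsilon(y_i\pm y_i')\big),\qquad |y_i|\le\tfrac14,\quad|y_i'|\le\ell\|\psi\|_\infty .
\]
If $N\le1$, then $Z_\pm=1$. In general, $Z_\pm\ge2^{-N}$ and $|Z_+-Z_-|\le2N\ell\|\psi\|_\infty(3/2)^N$. The count $N$ is binomial with mean $n\ell^d\le1$. Bounding $\mathrm{KL}$ by $\chi^2$ in each cube, the divergence between the two mixtures is at most
\[
4\ell^{2-d}\|\psi\|_\infty^2\,\E\big[N^2(9/2)^N1_{N\ge2}\big]\le C_0\|\psi\|^2_\infty n^2\ell^{d+2}\le C_0\|\psi\|_\infty^2,
\]
with an absolute constant $C_0$. For small $\varphi$, large $n$ and all sufficiently large $T$, the original data laws are therefore within $1/4$ in total variation. By \eqref{eq:val} and Lemma~\ref{lem:test}, the minimax MSE is at least $c\ell^4\ge cn^{-8/(d+2)}$.
\end{proof}

\section{Conclusion}

When the passive dynamics are known, the value of a drift control can be estimated at nearly the Monte Carlo rate without regularity of the unknown coefficients. The reason is that an episode observes the system at several nearby points of space and time, on scales at which independent samples rarely meet. Several questions remain. Our constants depend on $d$, and we have not optimized this dependence. Changes of volatility of order one are outside our assumptions. Finally, the exact minimax rate for unknown passive dynamics is open, as is the cost of learning these dynamics from additional trajectories that carry no actions or rewards.

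\begin{thebibliography}{99}\small
\bibitem{bally} V.~Bally and A.~Kohatsu-Higa. A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{blanchet} J.~Blanchet, L.~Hao and R.~Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.
\bibitem{farias} V.~Farias, A.~Li, T.~Peng and A.~Zheng. Markovian interference in experiments. \emph{NeurIPS}, 2022.
\bibitem{fonteneau} R.~Fonteneau, S.~Murphy, L.~Wehenkel and D.~Ernst. Model-free Monte Carlo-like policy evaluation. \emph{AISTATS}, 2010.
\bibitem{gor} M.~Giegrich, R.~Oomen and C.~Reisinger. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.
\bibitem{hca} A.~Harutyunyan et al. Hindsight credit assignment. \emph{NeurIPS}, 2019.
\bibitem{htt} P.~Henry-Labord\`ere, X.~Tan and N.~Touzi. Unbiased simulation of stochastic differential equations. \emph{Ann. Appl. Probab.} 27, 2017.
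\bibitem{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y.~Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
\bibitem{kallus} N.~Kallus and M.~Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR} 21, 2020.
\bibitem{liu18} Q.~Liu, L.~Li, Z.~Tang and D.~Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem{liu20} Y.~Liu, P.-L.~Bacon and E.~Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. \emph{ICML}, 2020.
\bibitem{mou} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem{munos} R.~Munos. Policy gradient in continuous time. \emph{JMLR} 7, 2006.
\bibitem{precup} D.~Precup, R.~Sutton and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
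\bibitem{robins08} J.~Robins, L.~Li, E.~Tchetgen Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem{robins09} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{sv} D.~Stroock and S.~R.~S.~Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{tang} Y.~Tang, M.~Valko and R.~Munos. Taylor expansion policy optimization. \emph{ICML}, 2020.
\bibitem{tkachuk} V.~Tkachuk, G.~Weisz and C.~Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. \emph{NeurIPS}, 2024.
\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{yao} C.~Yao, Y.~P.~Zhang, L.~Yang and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
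\end{thebibliography}

\appendix
\section{Gaussian Estimates}

\begin{lem}\label{lem:gauss}
Let the passive dynamics on $\mathbb R^d$ be $X_{t+1}=X_t+(F_tX_t+f_t)/T+\xi_t/\sqrt T$, where $F_t,f_t$ are deterministic, $\|F_t\|\le\min(B,T/2)$, and the $\xi_t$ are independent standard normal vectors. Then Assumption~\ref{ass:general}.2 holds with some $D=D(d,B)$. It also holds for the Gaussian walk on $\mathbb T^d$.
\end{lem}

\begin{proof}
Let $j=l-k\ge2$. Products of consecutive matrices $\Id+F_t/T$ have singular values in $[c,C]$. Hence the conditional covariance $\Sigma$ of $X_l$ given $X_{k+1}$ is at least $c(j/T)\Id$. We can therefore write
\[
\Sigma^{-1/2}(X_l-\E[X_l|X_k])=Y+E\xi_k,
\]
where $Y$ is standard normal and independent of $\xi_k$, and $\|E\|\le C/\sqrt j$. The logarithm of the derivative in \eqref{eq:link} is
\[
V=-\tfrac12\log\det(\Id+EE^\top)-\tfrac12(Y+E\xi_k)^\top(\Id+EE^\top)^{-1}(Y+E\xi_k)+\tfrac12|Y|^2 .
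\]
So $|V|\le Cj^{-1/2}(1+|Y|^2+|\xi_k|^2)$. As $|1-e^V|\le|V|e^{|V|}$, we get $\E(1-e^V)^4\le C/j^2$ for all $j$ above a constant, and it suffices to take $D$ large. For the walk on the torus, the derivative is the conditional expectation of the Euclidean one given $X_{k+1}-X_k$ and $X_l-X_{k+1}$ modulo $\mathbb Z^d$. Jensen's inequality gives the same bound.
\end{proof}

\begin{lem}\label{lem:kernel}
For $j\ge1$, $\|a_j\|_1\le C(Tj)^{-1/2}$. For $j\ge2$, $a_j(w)\ge0$ whenever $0<w^1<1/2$. For $2\le j\le cT$, $\int_{\Gamma_j}a_j\ge c(Tj)^{-1/2}$.
\end{lem}

\begin{proof}
The case $j=1$ is immediate. For $j\ge2$, let $Y=j^{-1/2}(\xi_1+\dots+\xi_j)$. Given $Y$, the variable $\xi_1^1$ is normal with mean $Y^1/\sqrt j$ and variance $1-1/j$. So for bounded periodic $\phi$,
\[
\langle a_j,\phi\rangle=\beta T^{-1/2}\,\E\Big[\operatorname{erf}\Big(\frac{Y^1}{\sqrt{2(j-1)}}\Big)\phi\big(\sqrt{j/T}\,Y\big)\Big].
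\]
The error function here is at most $|Y^1|/\sqrt{j-1}$ in absolute value, which proves the first claim. It is at least $c/\sqrt j$ when $Y^1\ge1$. Let $\phi$ be the indicator of $\Gamma_j+\mathbb Z^d$. The set $\Gamma_j$ itself contributes at least $c(Tj)^{-1/2}$. Its other translates require $|Y|\ge\frac12\sqrt{T/j}$, so they contribute at most half as much in absolute value when $j/T$ is small. This proves the third claim.

For the second claim, $a_j$ factorizes over the coordinates, so we may take $d=1$. Let $\gamma$ be the density of $N(0,1/T)$. The function $sg_1$ is odd, and for $0<z<1/2$ it equals $\sum_{k\ge0}[\gamma(k+z)-\gamma(k+1-z)]\ge0$. Therefore
\[
a_j(w)=\beta T^{-1/2}\int_0^{1/2}(sg_1)(z)\big[g_{j-1}(w-z)-g_{j-1}(w+z)\big]\,dz\ge0 .
\]
Here we used that the heat kernel on the circle decreases with the distance to the origin, and that $w-z$ is at least as close to the origin as $w+z$.
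\end{proof}

\end{document}
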